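# A SHORT PROOF OF THE LIMIT THEOREM FOR SLOPES OF GREATEST CONVEX MINORANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leurgans (1979) found the limit distribution of the slope, at an interior point, of the greatest convex minorant of a continuous random process. Her hypotheses are a global hitting time condition and local weak convergence, on a scale $n^{-p}$, to a Wiener process with power drift. We give a short, self-contained proof under the same hypotheses. The slope maximizes a concave function, namely the greatest intercept of a line of given slope lying under the process. Comparing two values of this function yields the theorem. No switch relation, max-min formula, argmax theorem or localized estimator is needed. For $0<p<1$, the only range in which the hypotheses can hold, the proof uses two of the four hitting time requirements. It also covers evaluation at a point displaced by $o_p(n^{-p})$.

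AMS Subject Classifications: 60F05, 62E20, 62G05, 62G20.

Key Words: Isotonic estimation, greatest convex minorant, convex conjugate.

## SIGNIFICANCE AND EXPLANATION

An increasing trend can be estimated by plotting the running totals of the data, pulling a string taut beneath the plot, and reading off the slope of the string. The error of this estimate is awkward to study, because a small change in the plot can cause a large change in the slope at a given point.

There is a more stable quantity. Push a ruler of fixed slope upward until it touches the plot, and record its height at the point of interest. Moving the plot by a small amount moves this height by no more than that amount. The estimate is the slope at which the ruler rises highest, so two trials with different slopes give a bound on it. This paper derives the known large-sample distribution of the estimate from that observation.

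## 1. Introduction

Consider observations $X_{n1},\dots,X_{nn}$ whose means $\mu(i/n)$ increase with $i$. The least-squares increasing estimate of $\mu$ is the left-hand slope of the greatest convex minorant of the cumulative sums (see Barlow et al. (1972), Chapter 1). Prakasa Rao (1969) obtained the limit distribution of the analogous density estimator, and Brunk (1970) treated regression. Leurgans (1979, Theorem 2.1) gave one theorem for such problems, in which the cumulative sums are replaced by any continuous process satisfying a global and a local condition. Her report was later published as Leurgans (1982). We follow the wording and numbering of the report.

This paper gives a simpler proof of that theorem. For a function $f$ on an interval with $0$ in its interior, put

$$M_f(x)=\inf_u\,\{f(u)-xu\}.$$

This is the greatest intercept of a line of slope $x$ lying under $f$. The function $M_f$ is concave, and it peaks at the slope at $0$ of the greatest convex minorant of $f$. Hence, if $x<y$ and $M_f(y)>M_f(x)$, that slope exceeds $x$. On a bounded interval the inequality $M_f(y)>M_f(x)$ defines an open set of paths, so weak convergence applies to it directly. The global condition serves only to discard the distant terms of two infima.

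Section 2 states the results, section 3 illustrates them, and section 4 contains the proof. Section 5 compares the proof with earlier ones.

## 2. The General Theorem

Let $s$ be an interior point of an interval $T$, and let $Z_n$ be a random continuous function on $T$. Write $\mu_n(t)$ for the left-hand slope at $t$ of the greatest convex minorant of $Z_n$. Where that slope is undefined, $\mu_n(t)$ may be given any fixed value.

Fix a real number $\mu=\mu(s)$, positive numbers $\sigma,\rho,p$, and $0<\zeta<1$. For $c>0$ put

$$\beta=\frac{1-p}{2p},\qquad \alpha=\beta+1,\qquad b=2cn^{-p},\qquad t(n,c)=\zeta(2^\beta-1)\rho\,(b/2)^\alpha .$$

Leurgans's global condition concerns four lines, each on its own part of $T$:

$$
\begin{aligned}
L_1(t)&=-t(n,c)+(t-s)(\mu+\rho b^\beta), & I_1&=T\cap(-\infty,s],\\
L_2(t)&=-t(n,c)+(t-s-b)(\mu+\rho b^\beta), & I_2&=T\cap[s+b,\infty),\\
L_3(t)&=-t(n,c)+(t-s)(\mu-\rho b^\beta), & I_3&=T\cap[s,\infty),\\
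L_4(t)&=-t(n,c)+(t-s+b)(\mu-\rho b^\beta), & I_4&=T\cap(-\infty,s-b].
\end{aligned}
$$

**Condition 1** (Hitting Times). For $i=1,2,3,4$,

$$\lim_{c\to\infty}\limsup_{n\to\infty}P\{Z_n(t)-Z_n(s)<L_i(t)\text{ for some }t\in I_i\}=0 .$$

This is the condition as printed in the report. We shall see that, together with Condition 2, it forces $\mu=0$. Presumably the increments were meant to start at the finite end of $I_i$, so that $Z_n(s)$ is replaced by $Z_n(s+b)$ for $i=2$ and by $Z_n(s-b)$ for $i=4$. We call this the *recentered* form, and we prove the theorem for both forms.

**Condition 2** (Local Weak Convergence). For every $c>0$, in $C[-1,1]$,

$$\frac{n\{Z_n(s+bt)-Z_n(s)-\mu bt\}}{\sigma\,(nb)^{1/2}}\ \xrightarrow{\ d\ }\ W(t)+\frac{\rho}{\sigma}(2c)^{1/(2p)}|t|^\alpha ,$$

where $W$ is a standard two-sided Wiener process with $W(0)=0$.

Let $Y(u)=W(u)+|u|^\alpha$ for $u\in\mathbb R$, and let $X^{(p)}$ be the left-hand slope at $0$ of the greatest convex minorant of $Y$.

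**Theorem 2.1.** *Let $0<p<1$. Assume Condition 2, and assume Condition 1, in either form, for $i=2$ and $i=4$. Then*

$$\frac{n^{(1-p)/2}\,(\mu_n(s)-\mu)}{\sigma^{1-p}\rho^{\,p}}\ \xrightarrow{\ d\ }\ X^{(p)} .\tag{1}$$

The report states the theorem for positive $p$ and uses $p<1$ in its proof. Nothing is lost by the restriction, since Conditions 1 and 2 cannot both hold when $p\ge1$ (see the end of section 4). The report also states the following corollary, without a detailed proof.

**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, if $D_n=o_p(n^{-p})$, then (1) holds with $\mu_n(s+D_n)$ in place of $\mu_n(s)$.*

The constants disappear in suitable units. Put

$$h_n=(\sigma/\rho)^{2p}n^{-p},\qquad r_n=\sigma^{1-p}\rho^{\,p}n^{-(1-p)/2}=\rho h_n^\beta=\sigma(nh_n)^{-1/2},$$

$$Y_n(u)=\frac{Z_n(s+h_nu)-Z_n(s)-\mu h_nu}{h_nr_n}.$$

It is always understood that $s+h_nu\in T$. The left side of (1) is $S_n=(\mu_n(s)-\mu)/r_n$, the left-hand slope at $0$ of the greatest convex minorant of $Y_n$. The two conditions are used only through the following consequences:

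$$Y_n\xrightarrow{\ d\ }Y\ \text{ in }C[-K,K],\quad\text{for every }K>0;\tag{2}$$

$$\lim_{K\to\infty}\limsup_{n\to\infty}P\{Y_n(u)<a|u|\text{ for some }|u|>K\}=0,\quad\text{for every }a>0.\tag{3}$$

**Proposition 2.3.** *If $0<p<1$ and (2) and (3) hold, then the conclusions of Theorem 2.1 and Corollary 2.2 hold.*

## 3. An Application of the Theorem

It is convenient to check (2) and (3) directly. We illustrate this with a known result (Brunk (1970), Wright (1981)), which is not needed in section 4.

**Example: The isotonized mean.** Let $X_{ni}=\mu(i/n)+e_i$, and let $Z_n(t)=\int_0^tX_{n,\lceil nv\rceil}\,dv$ on $T=[0,1]$.

**Corollary 3.1.** *Assume the following.*

1. *The $e_i$ are independent and identically distributed, with mean $0$ and variance $0<\sigma^2<\infty$.*
2. *The function $\mu(\cdot)$ is nondecreasing on $[0,1]$, and $0<s<1$.*
3. *For some $\beta,\rho>0$, $\ |\mu(t)-\mu(s)|\sim(\beta+1)\rho|t-s|^\beta$ as $t\to s$.*

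*Then (1) holds with $p=1/(2\beta+1)$.*

Proof: With $i(v)=\lceil n(s+h_nv)\rceil$, we have $Y_n=W_n+g_n$, where

$$W_n(u)=\frac1{r_n}\int_0^ue_{i(v)}\,dv,\qquad g_n(u)=\frac1{r_n}\int_0^u\{\mu(i(v)/n)-\mu(s)\}\,dv .$$

Since $nh_n\to\infty$, Donsker's theorem gives $W_n\xrightarrow{d}W$ on compact intervals. Assumptions 2 and 3 give $g_n(u)\to|u|^\alpha$ uniformly on compact intervals. This proves (2).

Now take $K^\beta>a+1$. For large $n$ we have $g_n(\pm K)\ge(a+1)K$. Since $g_n$ is convex and $g_n(0)=0$, it follows that $g_n(u)\ge(a+1)|u|$ for all $|u|\ge K$. Kolmogorov's inequality gives $P\{\max_{|u|\le2\lambda}|W_n(u)|>\lambda\}\le4/\lambda$. Summing over $\lambda=K,2K,4K,\dots$ shows that $|W_n(u)|\le|u|$ for all $|u|\ge K$, except with probability at most $8/K$. This proves (3). □

## 4. Proof of Theorem 2.1

Besides the continuous mapping theorem and the lemmas of Fatou and Slutsky, we use two textbook facts.

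**(P)** If real random variables $V_n$ converge in distribution to $V$, then $P\{V>0\}\le\liminf_nP\{V_n>0\}$ (Billingsley (1968), Theorem 2.1).

**(W)** Almost surely, $W(u)/u\to0$ as $|u|\to\infty$, and $\liminf_{u\downarrow0}W(u)/u=-\infty$ (Mörters and Peres (2010), Chapter 1). The second assertion holds because $tW(1/t)$ is a Wiener process and is therefore unbounded below as $t\to\infty$.

There are three steps.

1. The hypotheses imply (2) and (3).
2. The slope maximizes a concave function, and in the limit the maximum is strict.
3. A comparison of two values of that function passes to the limit.

Step 1 is a change of units. Steps 2 and 3, with the proof of Corollary 2.2, establish Proposition 2.3.

**Step 1.** Put $k=b/h_n=2c(\rho/\sigma)^{2p}$, which does not depend on $n$. Condition 2 says that

$$k^{-1/2}Y_n(kt)\xrightarrow{\ d\ }W(t)+k^{\alpha-1/2}|t|^\alpha\quad\text{in }C[-1,1].$$

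By Brownian scaling this is (2) with $K=k$, and $k>0$ is arbitrary.

Put $\tau=t(n,c)/(h_nr_n)=\zeta(2^\beta-1)(k/2)^\alpha$, which is also free of $n$. Since $\rho b^\beta=k^\beta r_n$, the events of Condition 1 for $i=2$ (upper signs) and $i=4$ (lower signs) are the complements of

$$Y_n(u)\ \ge\ k^\beta|u|-k^\alpha-\tau+R_n^\pm\qquad\text{whenever }\pm u\ge k.\tag{4}$$

Here $R_n^\pm=Y_n(\pm k)$ in the recentered form, and $R_n^\pm=\mp k\mu/r_n$ in the printed form. In the printed form $\mu$ must vanish. Otherwise one of $R_n^\pm$ tends to $+\infty$, and by (2) the inequality (4) at $u=\pm k$ fails with probability tending to one, for every $c$. So in both forms $R_n^\pm$ is bounded in probability for fixed $c$.

Given $a,\delta>0$, fix $c$ so large that $k^\beta\ge a+1$ and that, for large $n$, (4) holds for both signs with probability at least $1-\delta$. On this event

$$Y_n(u)-a|u|\ \ge\ |u|-k^\alpha-\tau+\min(R_n^+,R_n^-)\qquad(|u|\ge k).$$

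For $K$ large enough, the right side is nonnegative for all $|u|>K$ with probability at least $1-\delta$. This proves (3).

**Step 2.** Let $f$ be a function on an interval with $0$ in its interior, and suppose that $M_f(x)=\inf_u\{f(u)-xu\}$ is finite for some $x$. Then $f$ has a finite greatest convex minorant $G$. Let $S_f$ be its left-hand slope at $0$.

Whenever $M_f(x)$ is finite, the line $u\mapsto M_f(x)+xu$ lies under $f$, hence under $G$. So $M_f(x)\le G(0)$ for all $x$. The line $u\mapsto G(0)+S_fu$ lies under $G$, hence under $f$. So $M_f(S_f)\ge G(0)$, and $S_f$ maximizes $M_f$. As an infimum of affine functions, $M_f$ is concave. Therefore

$$M_f\text{ is nondecreasing on }(-\infty,S_f]\text{ and nonincreasing on }[S_f,\infty).\tag{5}$$

Write $M_n=M_{Y_n}$, $M=M_Y$ and $S=X^{(p)}$. By (5), for $x<y$,

$$M_n(y)>M_n(x)\ \Rightarrow\ S_n>x,\qquad\quad M_n(x)>M_n(y)\ \Rightarrow\ S_n<y.\tag{6}$$

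(Either premise makes $M_n$ finite somewhere, so (5) applies.)

Now take a path of $W$ satisfying (W), and any $x$. Since $\alpha>1$, we have $Y(u)-xu\to\infty$ as $|u|\to\infty$, so the infimum $M(x)$ is attained at some point $v$. Also $Y(u)-xu<0$ for some small $u>0$, while $Y(0)=0$, so $v\ne0$. For every $z$,

$$M(z)\le Y(v)-zv=M(x)-(z-x)v,$$

so $M$ is not constant near $x$. Thus $M$ is constant on no interval, and the monotonicity in (5) is strict for $f=Y$. Almost surely, for all $x<y$,

$$S\ge y\ \Rightarrow\ M(y)>M(x),\qquad\quad S\le x\ \Rightarrow\ M(x)>M(y).\tag{7}$$

**Step 3.** Fix $x<y$. Let $M_n^K$ and $M^K$ be the infima defining $M_n$ and $M$, restricted to $|u|\le K$. Then

$$
\begin{aligned}
P\{S\ge y\}&\le P\{M(y)>M(x)\}\\
&\le\liminf_{K\to\infty}P\{M^K(y)>M^K(x)\}\\
&\le\liminf_{K\to\infty}\,\liminf_{n\to\infty}P\{M_n^K(y)>M_n^K(x)\}\\
&\le\liminf_{n\to\infty}P\{M_n(y)>M_n(x)\}\\
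&\le\liminf_{n\to\infty}P\{S_n>x\}.
\end{aligned}\tag{8}
$$

The first inequality is (7) and the last is (6). The second is Fatou's lemma, since $M^K\downarrow M$ and $M$ is finite. The third is (P): a minimum over $[-K,K]$ is continuous in the uniform norm, so (2) gives

$$M_n^K(y)-M_n^K(x)\xrightarrow{\ d\ }M^K(y)-M^K(x).\tag{9}$$

The fourth is (3) with $a=\max(|x|,|y|)$. Indeed, if $Y_n(u)\ge a|u|$ for all $|u|>K$, then the terms with $|u|>K$ in $M_n(x)$ and $M_n(y)$ are nonnegative. The term with $u=0$ is zero, so $M_n=M_n^K$ at both $x$ and $y$.

Letting $y\downarrow x$ in (8) gives $P\{S>x\}\le\liminf_nP\{S_n>x\}$. The same chain, with the second halves of (6) and (7), gives $P\{S\le x\}\le\liminf_nP\{S_n<y\}$, and we let $x\uparrow y$. Hence, for every real $z$,

$$P\{S<z\}\le\liminf_nP\{S_n\le z\}\le\limsup_nP\{S_n\le z\}\le P\{S\le z\}.$$

Thus $S_n\xrightarrow{d}S$, which is (1). □

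**Proof of Corollary 2.2.** The variable $d_n=D_n/h_n$ tends to $0$ in probability, so it is interior to the domain of $Y_n$ with probability tending to one. On that event, apply (5) to $f(u)=Y_n(d_n+u)$, for which

$$S_f=\frac{\mu_n(s+D_n)-\mu}{r_n},\qquad M_f(x)=M_n(x)+xd_n .$$

Repeat Step 3 with $xd_n$ added to $M_n(x)$ and $M_n^K(x)$, and likewise at $y$. This adds $(y-x)d_n$ to the left side of (9), whose limit is unchanged by Slutsky's lemma. □

**The case $p\ge1$.** Here Condition 1 fails for $i=3$ if Condition 2 holds. If $p>1$, then $t(n,c)<0$ and $L_3(s)>0$, so the event in question is certain. If $p=1$, then $t(n,c)=0$, and the event contains $\{\max_{0\le u\le1}(-u-Y_n(u))>0\}$ for large $n$. The derivation of (2) is still valid, so by (P) and (W) this event has probability tending to one.

## 5. Remarks

The method of Prakasa Rao (1969), followed by Brunk (1970), Wright (1981) and Leurgans (1979), introduces the slope of a minorant formed on a shrinking window. One must show that this slope converges, that it approximates the true estimator, and that the window can be removed in the limit. Anevski and Hössjer (2006) develop the method in great generality. They point out that the slope is not a continuous functional of the path, so the first task needs a separate argument. In section 4 only infima are truncated, and they are continuous functionals of the path on a bounded interval.

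The most common method today is the switch relation of Groeneboom (1985), combined with an argmax theorem such as that of Kim and Pollard (1990); see Westling and Carone (2020). It converts the event $\{S_n\le x\}$ into a statement about the location of the minimum of $Y_n(u)-xu$. Cattaneo, Jansson and Nagasawa (2024) set out what must be verified in addition to weak convergence: the switch relation itself, tightness of the minimizer, and the absence of an atom at $0$ in its limit law. The argmax theorem also requires the limiting minimizer to be unique. The location of the minimum is minus the derivative of $M_n$, where that derivative exists, so (6) is a finite-difference version of the switch relation. Taking a difference instead of a derivative removes all of these verifications.

The closest earlier argument known to us is that of Ren (2026), for a regression model. It also compares extreme values rather than their locations, by reducing the min-max formula to two maxima of independent partial sum processes. It passes through a rate of convergence and a localized estimator, and it uses the continuity of the law of the supremum of a Wiener process with drift. Here the two values come from two slopes rather than two sides of $s$. The min-max formula is then unnecessary, and because (8) is one-sided, no distribution has to be shown continuous. The only properties of $W$ used in Steps 2 and 3 are those in (W).

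## 6. Acknowledgements

Theorem 2.1, Corollary 2.2 and the two conditions are due to Leurgans. What is offered here is the proof, which shows that the requirements $i=1,3$ can be dropped when $p<1$. Several of its ingredients are borrowed.

The function $-M_f$ is the convex conjugate of $f$, and the maximizing property in Step 2 is classical (Rockafellar (1970), Theorem 23.5). Balabdaoui et al. (2011) used convex analysis to prove switch relations. Locating the optimum of a convex random criterion from its values is the idea of Hjort and Pollard (1993). The link between a linearly perturbed extreme value and its location is studied by Pimentel (2014). A lower bound similar to (3), and the use of the irregularity of $W$ at $0$, appear in Anevski and Hössjer (2006, Assumption A3 and Proposition 2).
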